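# The Optimal Variance Of Sign Random Projections With Additional Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Wong (2018) lowered the variance of sign random projections (SRP) by storing the angle between each data vector and an extra vector. We determine how much accuracy such stored angles can provide, for any number of extra vectors. With $k$ bits per vector, we give an estimator whose mean squared error is at most $(1+O(k^{-1/3}))/(kJ)$, where $J$ is an explicit integral in at most two variables. This is strictly below the asymptotic variance of Kang and Wong, and of its extension to several extra vectors, unless both data vectors are orthogonal to all the extra vectors. With three extra vectors the ratio is unbounded. We prove that the constant $1/J$ is minimax optimal among all estimators if and only if $k=o(d)$, where $d$ is the codimension of the span of the extra vectors. For $k\ge d$ the optimal error has order $d/k^2$, and an exactly unbiased estimator attains it.

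## 1. Introduction

A random hyperplane separates two vectors with probability proportional to their angle. Goemans and Williamson (1995) used this fact to round semidefinite programs, and Charikar (2002) turned it into a hashing scheme for angular similarity. Li, Hastie and Church (2006) later showed that cheap marginal information, such as stored norms, makes random projections more accurate.

This raises a question for anyone who already holds the hashes and the marginal information: what is the smallest error with which an angle can be recovered from them?

### 1.1. Sign Random Projections

Let $x,y\in\mathbb R^p$ be unit vectors at angle $\theta$, and let $R$ have independent columns $r_1,\dots,r_k\sim N(0,I_p)$. SRP stores
$$b_i=(\operatorname{sgn}\langle x,r_i\rangle,\ \operatorname{sgn}\langle y,r_i\rangle)\in\{-1,1\}^2 .$$
The fraction of disagreeing pairs, multiplied by $\pi$, is unbiased for $\theta$ and has variance $\theta(\pi-\theta)/k$.

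### 1.2. Extra Vectors And Contingency Tables

Kang and Wong (2018) also store the angles from $x$ and $y$ to a fixed vector $e$. They sort the signs of $x,y,e$ into four cells with probabilities $p_1,\dots,p_4$. Their main result is that the maximum likelihood estimate from this table has asymptotic variance
$$\frac{4\pi^2}{k\,(1/p_1+1/p_2+1/p_3+1/p_4)}\ \le\ \frac{\theta(\pi-\theta)}{k}. \tag{1}$$
For $s$ extra vectors they propose a table with $2^{s+1}$ cells, and note that it needs a very large $k$. Kang et al. (2021) develop likelihood and control variate corrections for a wider class of hashes. Kang et al. (2026) give conditions under which the two kinds of correction have equal asymptotic variance.

Let $J_{\rm tab}(\theta)$ be the Fisher information in the signs of $x,y,e_1,\dots,e_s$ under one projection, given the stored angles. The table likelihood has asymptotic variance $1/(kJ_{\rm tab})$, which is the left side of (1) when $s=1$. By the Cramér–Rao inequality, no unbiased control variate estimator built from these signs has smaller variance. This is the benchmark we improve.

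## 2. Our Contributions

We keep the same bits and the same stored angles, and change only the estimator. We show that the contingency table loses information, and we recover it with a likelihood that has four outcomes whatever the value of $s$. We then prove a matching lower bound against all estimators, including biased ones that use the whole matrix $R$. Finally, we show that the optimal error falls further once $k$ is comparable to the remaining dimension.

Several ingredients are borrowed. Li (2019) showed the value of keeping the unquantized projections of one vector of a pair. The likelihood for a correlation observed through known thresholds is the classical tetrachoric one, and Xiao et al. (2023) study it with varying thresholds. The one-step correction is a standard device associated with Le Cam. Section 4.1 draws on the second order U-statistics of Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024). Section 4.2 combines a learned control variate with the leave-one-out bound for support vector machines (Vapnik, 1998).

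### 2.1. Our Estimator

Fix extra vectors $e_1,\dots,e_s$ independently of $R$. Let $\Pi$ be the orthogonal projection onto their span $\mathcal E$, and put $d=p-\dim\mathcal E$. Knowing the stored angles is equivalent to knowing $x_0=\Pi x$ and $y_0=\Pi y$. Write
$$x=x_0+\alpha u,\qquad y=y_0+\beta v,$$
where $u,v\in\mathcal E^\perp$ are unknown unit vectors and $\alpha,\beta\ge0$ are known. If $\alpha\beta=0$ then $\theta$ is known. We assume $\alpha\beta>0$ and $d\ge2$. With a dot denoting $\partial/\partial\theta$,
$$\rho:=\langle u,v\rangle=\frac{\cos\theta-\langle x_0,y_0\rangle}{\alpha\beta},\qquad \dot\rho=-\frac{\sin\theta}{\alpha\beta}.$$

Fix a compact interval $\Theta$ of angles, of positive length, on which $|\rho|<1$. It is an input to Algorithm 1 and may cover as much of the feasible range as we like. For $s=1$, the condition $|\rho|<1$ says that the four probabilities in (1) are positive.

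Throughout, $c,C,k_0$ are positive constants depending only on $\alpha,\beta,\langle x_0,y_0\rangle$ and $\Theta$. **They do not depend on $k$, $p$ or $s$.**

Let $g_i=r_i-\Pi r_i$, and define
$$t_i=-\Big(\frac{\langle x_0,r_i\rangle}{\alpha},\frac{\langle y_0,r_i\rangle}{\beta}\Big),\qquad \xi_i=(\langle u,g_i\rangle,\langle v,g_i\rangle).$$
Then $b_i=\operatorname{sgn}(\xi_i-t_i)$ coordinatewise. The threshold $t_i$ can be computed, and its Gaussian law depends only on $\alpha,\beta,\langle x_0,y_0\rangle$. The hidden vector $\xi_i$ is independent of $t_i$. It has the density $\varphi_\theta$ of $N(0,\Sigma)$, where $\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$.

The observation $o=(t,b)$ therefore tells us that $\xi$ lies in a quadrant $Q(o)$ with corner $t$. Put $P_\theta(o)=\int_{Q(o)}\varphi_\theta$. The identity $\partial_\rho\varphi=\partial_1\partial_2\varphi$ (Plackett, 1954) gives, for $b=(b',b'')$, the score
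$$S_\theta(o)=\frac{\dot P_\theta(o)}{P_\theta(o)}=\frac{\dot\rho\,b'b''\,\varphi_\theta(t)}{P_\theta(o)}. \tag{2}$$
Its variance is
$$J(\theta)=\frac{\sin^2\theta}{\alpha^2\beta^2}\ \mathbb E_t\Big[\varphi_\theta(t)^2\sum_{b\in\{\pm1\}^2}\frac1{P_\theta(t,b)}\Big]. \tag{3}$$

**Algorithm 1.**

1. Put $\ell=\lceil k^{2/3}\rceil$ and $k'=k-\ell$.
2. Compute the ordinary SRP estimate from the first $\ell$ columns, and let $\tau$ be the nearest point of $\Theta$.
3. Return $\hat\theta=\tau+A_\tau$, where $A_\tau=\dfrac1{k'J(\tau)}\displaystyle\sum_{i>\ell}S_\tau(o_i)$.

### 2.2. The Error Of Our Estimator

Define the normalized minimax risk
$$\mathcal R(k,d)=\inf_{\hat\theta}\ \sup_{u,v:\ \theta\in\Theta}\ kJ(\theta)\,\mathbb E(\hat\theta-\theta)^2 .$$
The infimum is over all measurable functions of the bits, the stored angles, the extra vectors and $R$. Our main result is the following.

**Theorem 2.1.** *For every number of extra vectors, every $d\ge2$ and every $k\ge k_0$,*
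$$\frac{1-Ck^{-1/3}}{1+Ck/d}\ \le\ \mathcal R(k,d)\ \le\ \frac{1+Ck^{-1/3}}{1+ck/d}.$$
*In particular, as $k\to\infty$, we have $\mathcal R(k,d)\to1$ if and only if $k/d\to0$. For $k\ge d$, the minimax mean squared error has order $d/k^2$.*

The lower bound is proved in Section 3 and the upper bound in Section 4. Here we show that Algorithm 1 attains $1/(kJ)$ in every dimension, and we compare this with (1). Let $m_\theta(o)=\mathbb E_\theta[\xi\mid o]$ and $F_\theta=\partial_\theta\log\varphi_\theta$.

**Lemma 2.2.** *For each $j$ and all $\theta\in\Theta$, we have $\mathbb E_\theta[|\xi|^j\mid o]\le C_j(1+|t|)^j$. The functions $P_\theta,S_\theta,m_\theta$ and each of their $\theta$-derivatives are continuous in $t$ and bounded by a polynomial in $|t|$, uniformly on $\Theta$.*

*Proof.* The quadrant contains a unit square with corner $t$, so $P_\theta(o)\ge e^{-C(1+|t|)^2}$. Since $\|\Sigma\|\le2$,
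$$\mathbb P_\theta(|\xi|>a\mid o)\le \exp\big(C(1+|t|)^2-a^2/4\big).$$
This gives the moment bound.

Next, $F_\theta$ is a quadratic polynomial with smooth coefficients, $S_\theta=\mathbb E_\theta[F_\theta\mid o]$, and $\dot P_\theta=P_\theta S_\theta$. For any polynomial $f$,
$$\partial_\theta\mathbb E_\theta[f\mid o]=\operatorname{Cov}_\theta(f,F_\theta\mid o).$$
Hence all the functions in question are polynomials, with smooth coefficients, in $P_\theta\le1$ and conditional moments of $\xi$. □

Since $t$ is Gaussian, the lemma justifies the differentiations under expectations below. It also shows that $J$ is smooth, with $c\le J\le C$ on $\Theta$.

**Theorem 2.3.** *For $k\ge k_0$ and all $u,v$ with $\theta\in\Theta$, Algorithm 1 satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le\frac{1+Ck^{-1/3}}{kJ(\theta)}.$$

*Proof.* Condition on $\tau$, which is independent of the last $k'$ columns, and put $\Delta=|\tau-\theta|$. Expanding $P_\theta$ around $\tau$ and using Lemma 2.2,
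$$\mathbb E_\theta S_\tau=\mathbb E_t\sum_bS_\tau P_\theta=(\theta-\tau)J(\tau)+O(\Delta^2),\qquad \mathbb E_\theta S_\tau^2=J(\tau)+O(\Delta).$$
Thus, conditionally,
$$\mathbb EA_\tau=\theta-\tau+O(\Delta^2),\qquad \operatorname{Var}A_\tau=\frac{1+O(\Delta)}{k'J(\theta)}. \tag{4}$$
Moving the SRP estimate into $\Theta$ cannot increase its error. The binomial moment bounds and the choice of $\ell$ therefore give
$$\mathbb E\Delta\le Ck^{-1/3},\qquad k\,\mathbb E\Delta^4\le Ck^{-1/3},\qquad k/k'\le1+Ck^{-1/3}. \tag{5}$$
Add the conditional variance and squared bias, and average over $\tau$. □

**Theorem 2.4.** *(i) For any extra vectors and any $\theta$ with $|\rho|<1$,*
$$\frac1{J(\theta)}\le\frac1{J_{\rm tab}(\theta)}\le\theta(\pi-\theta).$$
*The first inequality is strict unless $x_0=y_0=0$.*

*(ii) With three extra vectors, $J/J_{\rm tab}$ can be arbitrarily large.*

*Proof.* (i) Let $z=\Pi r$. The sign pattern is a function of $(z,b)$, whose score is $S_\theta$. So the score of the pattern is the conditional expectation of $S_\theta$ given the pattern, and $J_{\rm tab}\le J$. The same argument applied to the disagreement indicator gives the second inequality.

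Suppose $J_{\rm tab}=J$. Then $S_\theta$ is almost surely a function of the pattern. Fix an open cone in $\mathcal E$ on which the signs of the extra vectors are constant. Every $P_\theta(t,b)$ is positive, so by continuity $S_\theta(t(z),b)$ is constant on this cone for each $b$. Letting $z\to0$ shows that the constant is $S_\theta(0,b)\ne0$.

If $x_0$ or $y_0$ is nonzero, the cone contains a ray along which $|t|\to\infty$. At each point of the ray some $b$ has $P_\theta(t,b)\ge1/4$. By (2), $\min_b|S_\theta(t,b)|\to0$, a contradiction.

(ii) Take $e_1,e_2,e_3$ orthonormal. Let $x_0,y_0$ have length $\sqrt{1-\alpha^2}$ and fixed directions, orthogonal to each other and to $e_1+e_2+e_3$. Take $\theta=\pi/2$ and let $\alpha=\beta\to0$. The constants in this part do not depend on $\alpha$.

We have $\rho=0$, $|\dot\rho|=\alpha^{-2}$ and $t\sim N(0,(\alpha^{-2}-1)I_2)$. Since $\sum_b1/P_\theta\ge16$,
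$$J\ge16\alpha^{-4}\,\mathbb E\varphi_\theta(t)^2=\frac{4}{\pi^2\alpha^2(2-\alpha^2)}.$$

A cell of the table consists of an orthant for $z$ and a value of $b$. The derivative of its probability is at most $|\dot\rho|\,\mathbb E\varphi_\theta(t)=1/(2\pi)$ in absolute value. In the two orthants containing $\pm(e_1+e_2+e_3)$, all cell probabilities tend to positive limits. These cells contribute $O(1)$ to $J_{\rm tab}$.

The closure of any other orthant $O$ meets the line through $e_1+e_2+e_3$ only at zero. Hence $|t|\ge c|z|/\alpha$ on $O$. At $\rho=0$, $F_\theta$ is $\dot\rho$ times the product of the coordinates of $\xi$, and the moment bound of Lemma 2.2 holds with absolute constants. So $|S_\theta|\le C\alpha^{-2}(1+|t|)^2$. By Jensen's inequality and (2), the cells of $O$ contribute at most
$$\mathbb E[1_OS_\theta^2]\le C\alpha^{-4}\,\mathbb E\big[1_O(1+|t|)^2\varphi_\theta(t)\big]\le C\alpha^{-4}\,\mathbb Ee^{-c|z|^2/\alpha^2}\le C/\alpha .$$
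Therefore $J/J_{\rm tab}\ge c/\alpha$. □

For an example with one extra vector, let $x$ and $y$ each make angle $\pi/4$ with $e$, and let $\theta=\pi/3$. The variance constants of SRP and of (1) are $2\pi^2/9\approx2.19$ and $7\pi^2/45\approx1.54$. Here $\rho=0$ and $\dot\rho^2=3$. The inequality $\Phi(z)\Phi(-z)\le e^{-z^2/2}/4$ for the normal distribution function, inserted in (3), gives $1/J\le\pi^2/(4\sqrt3)<1.43$.

### 2.3. Choosing The Extra Vectors

Kang and Wong suggest the first singular vector of the data as a heuristic choice of $e$. Formula (3) supplies a guarantee for this choice and its extension to $s$ vectors.

**Corollary 2.5.** *If $|\rho|<1$, then $1/J(\theta)\le\pi^2\alpha\beta/(2\sin\theta)$.*

*Proof.* Let $G$ and $G_0$ be the Gram matrices of $(x,y)$ and $(x_0,y_0)$. A Gaussian integral gives
$$J\ge16\dot\rho^2\,\mathbb E\varphi_\theta(t)^2=\frac{4\sin^2\theta}{\pi^2\sqrt{\det(G-G_0)\det(G+G_0)}}.$$
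Now use $\det(G-G_0)\le\alpha^2\beta^2$ and $\det(G+G_0)\le\det(2G)=4\sin^2\theta$. □

The corresponding variance constant for the inner product $\cos\theta$ is $\sin^2\theta/J\le\pi^2(\alpha^2+\beta^2)/4$. For a data matrix $X$ with $n$ unit rows, this bound averages over pairs to $\pi^2\|X-X\Pi\|_F^2/(2n)$. The top $s$ right singular vectors minimize that average.

### 2.4. The Cost Of Our Estimator

Each data vector still occupies $k$ bits and $s$ angles. We may take the extra vectors orthonormal. In place of their signs we keep the $ks$ numbers $\langle e_j,r_i\rangle$, once for the whole dataset.

A pair costs $O(k(s+1))$ arithmetic operations, at most $k$ bivariate normal probabilities, and one evaluation of (3). No table of size $2^{s+1}$ is formed, and the value of $k$ needed in Theorem 2.3 does not grow with $s$.

## 3. Lower Bounds For All Estimators

The Cramér–Rao bound for $o_1,\dots,o_k$ does not prove optimality. An estimator may also use the vectors $g_i$, and Section 4 shows that they help. We must bound how much they add.

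### 3.1. When k Is At Most d/2

**Lemma 3.1.** *Let $\mu$ be $N(0,\Sigma)$ conditioned on a quadrant, and let $f\in L^4(\mu)$ have mean zero. There is a vector field $w$ with $\|w\|_{L^4(\mu)}\le C\|f\|_{L^4(\mu)}$ such that*
$$\int f\chi\,d\mu=\int\langle w,\nabla\chi\rangle\,d\mu\qquad\text{for all }\chi\in C_c^1(\mathbb R^2).$$
*The constant is absolute.*

*Proof.* A standard Gaussian conditioned on a convex set with nonempty interior is the image of a standard Gaussian under a 1-Lipschitz map (Caffarelli, 2000). Since $\|\Sigma\|\le2$, the measure $\mu$ is such an image under a $\sqrt2$-Lipschitz map. The Gaussian Poincaré inequality
$$\|\chi-\mathbb E\chi\|_{4/3}\le C\|\nabla\chi\|_{4/3}$$
(Pisier, 1986) therefore holds for $\mu$ too. By Hölder's inequality, $\nabla\chi\mapsto\int f\chi\,d\mu$ is a well defined functional of norm at most $C\|f\|_4$ on a subspace of $L^{4/3}(\mu;\mathbb R^2)$. Extend it by Hahn–Banach and represent it by $w\in L^4$. □

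**Lemma 3.2.** *Let $10\le k\le d/2$. Given $\theta\in\Theta$, draw $(u,v)$ from the rotation invariant law on pairs of unit vectors in $\mathcal E^\perp$ with inner product $\rho(\theta)$. The Fisher information about $\theta$ in $(R,b_1,\dots,b_k)$ is at most $kJ(\theta)+Ck^2/d$.*

*Proof.* Write $\mathbf t=(t_i)$ and $\mathbf b=(b_i)$, and let $W_{ij}=\langle g_i,g_j\rangle$. Given $(\Pi R,W,\mathbf b)$, the tuple $(g_i)$ is uniform on its orbit under the orthogonal group of $\mathcal E^\perp$. Given $(\mathbf t,W,\mathbf b)$, the law of $\Pi R$ is its law given $\mathbf t$. Neither depends on $\theta$, so $(\mathbf t,W,\mathbf b)$ is sufficient.

*Step 1: a Wishart decomposition.* Let $g_i^\perp$ be the component of $g_i$ orthogonal to $u$ and $v$. Then
$$\langle g_i,g_j\rangle=\xi_i^T\Sigma^{-1}\xi_j+\langle g_i^\perp,g_j^\perp\rangle. \tag{6}$$
Let $\Xi$ have rows $\xi_i^T$. By (6), $W=\Xi\Sigma^{-1}\Xi^T+B$, where $B$ is a standard $k\times k$ Wishart matrix with $\nu=d-2$ degrees of freedom, independent of $(\mathbf t,\Xi)$. Its density is
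$$q(B)\propto(\det B)^{(\nu-k-1)/2}e^{-\operatorname{tr}B/2}$$
on positive definite matrices, and zero elsewhere. Since $\nu-k\ge8$, $q$ is $C^1$ on all symmetric matrices. Where $q>0$, its derivative in a symmetric direction $N$ is
$$\tfrac12q(B)\operatorname{tr}((M-I)N),\qquad M=(\nu-k-1)B^{-1}.$$
Elsewhere the derivative is zero. The first two inverse Wishart moments (von Rosen, 1988) give $\mathbb EM=I$ and
$$\mathbb E\big[\operatorname{tr}((M-I)N)\big]^2=\frac{2(\operatorname{tr}N)^2+2(\nu-k-1)\|N\|_F^2}{(\nu-k)(\nu-k-3)}\le\frac Cd\|N\|_F^2. \tag{7}$$
The last step uses $(\operatorname{tr}N)^2\le k\|N\|_F^2$ and $\nu-k-3\ge d/4$.

*Step 2: the score.* Condition on $\mathbf t$, whose law does not depend on $\theta$. Put $H(\Xi)=q(W-\Xi\Sigma^{-1}\Xi^T)$. For fixed $W$ this is $C^1$ in $(\theta,\Xi)$ and has bounded support in $\Xi$, uniformly on $\Theta$. With $\mathbf Q=\prod_iQ(o_i)$, the density of $(W,\mathbf b)$ and its derivative are
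$$L_\theta=\int_{\mathbf Q}H\prod_i\varphi_\theta(\xi_i)\,d\Xi,\qquad \dot L_\theta=\int_{\mathbf Q}\Big(\dot H+H\sum_iF_\theta(\xi_i)\Big)\prod_i\varphi_\theta(\xi_i)\,d\Xi .$$

The function $F_\theta-S_\theta(o_i)$ has conditional mean zero on $Q(o_i)$. Apply Lemma 3.1 to it, and let $w_i$ be the resulting field evaluated at $\xi_i$. This field does not depend on $W$. Using the lemma in each variable $\xi_i$ gives
$$\dot L_\theta=L_\theta\sum_iS_\theta(o_i)+\int_{\mathbf Q}\Big(\dot H+\sum_i\langle w_i,\nabla_{\xi_i}H\rangle\Big)\prod_i\varphi_\theta(\xi_i)\,d\Xi .$$
By the chain rule the bracket equals $HZ$, where $Z=-\frac12\operatorname{tr}((M-I)N)$ and
$$N_{ij}=\xi_i^T\partial_\theta(\Sigma^{-1})\xi_j+w_i^T\Sigma^{-1}\xi_j+\xi_i^T\Sigma^{-1}w_j .$$
The score is therefore
$$\sum_iS_\theta(o_i)+\mathbb E[Z\mid\mathbf t,W,\mathbf b]. \tag{8}$$

*Step 3: its second moment.* Both $N$ and $\mathbf b$ are determined by $(\mathbf t,\Xi)$, which is independent of $M$. So $\mathbb E[Z\mid\mathbf t,\Xi]=0$, and the two terms of (8) are centered and orthogonal given $\mathbf t$.

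Put $a_i=|\xi_i|+|w_i|$. Then $|N_{ij}|\le Ca_ia_j$, so $\|N\|_F^2\le Ck\sum_ia_i^4$. Lemmas 2.2 and 3.1 give $\mathbb E[a_i^4\mid\mathbf t]\le C(1+|t_i|)^8$. By Jensen's inequality and (7), the Fisher information conditional on $\mathbf t$ is at most
$$\sum_i\mathbb E[S_\theta(o_i)^2\mid t_i]+\frac{Ck}{d}\sum_i(1+|t_i|)^8 .$$
Averaging over $\mathbf t$ completes the proof. □

*Proof of the lower bound in Theorem 2.1 for $k\le d/2$.* We use the van Trees inequality (Gill and Levit, 1995). Take a model whose densities are absolutely continuous in $\theta$, with centered score and information $I(\theta)$. Take an absolutely continuous prior density that vanishes at the ends of its interval and has information $I_0$. Then every estimator has Bayes squared error at least $1/(\mathbb EI(\theta)+I_0)$.

Let $\theta_0$ be the midpoint of $\Theta$ and put $\delta=k^{-1/3}$. Use the prior density $(2/\delta)\cos^2(\pi(\theta-\theta_0)/\delta)$ on $|\theta-\theta_0|\le\delta/2$, and draw $(u,v)$ as in Lemma 3.2. Then $I_0=4\pi^2/\delta^2$, and $J(\theta)=J(\theta_0)(1+O(\delta))$ on the support. Hence
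$$\mathcal R(k,d)\ge\frac{kJ(\theta_0)(1-C\delta)}{kJ(\theta_0)(1+C\delta)+Ck^2/d+4\pi^2k^{2/3}},$$
which gives the claim after enlarging $C$. □

### 3.2. When k Exceeds d/2

*Proof of the lower bound in Theorem 2.1 for $k>d/2$.* It suffices to show $\mathcal R\ge cd/k$. Identify $\mathcal E^\perp$ with $\mathbb R\times\mathbb R^D$, where $D=d-1$, and put $\rho_0=\rho(\theta_0)$. For independent uniform $\varepsilon,\eta\in\{\pm1\}^D$, set
$$u=\big(\sqrt{1-h^2},\ h\varepsilon/\sqrt D\big),\qquad v=\big(\rho_0,\ \sqrt{1-\rho_0^2}\,\eta/\sqrt D\big),\qquad h=c_1D/k .$$
Then $h\le2c_1$ and
$$\rho=\sqrt{1-h^2}\,\rho_0+h\sqrt{1-\rho_0^2}\,\langle\varepsilon,\eta\rangle/D .$$
Since $|\rho-\rho_0|\le2h$, a small enough constant $c_1\le1/8$ ensures $\theta\in\Theta$.

Reveal $\eta$ to the estimator, which makes the bits of $y$ redundant. Let $\mathcal D$ consist of $R$ and the bits of $x$. As $\eta$ is independent of $(\varepsilon,\mathcal D)$, the Bayes squared error for $\rho$ equals
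$$\frac{h^2(1-\rho_0^2)}{D^2}\sum_{j=1}^D\mathbb E\operatorname{Var}(\varepsilon_j\mid\mathcal D). \tag{9}$$

Write $g_i=(g_{i0},g_i')$. The $i$th bit of $x$ is the sign of $\zeta_i+h\langle\varepsilon,g_i'\rangle/\sqrt D$, where $\zeta_i=\sqrt{1-h^2}\,g_{i0}-t_{i1}$. The Gaussian variable $\zeta_i$ has variance at least $3/4$, and so has density at most $1/2$. It is independent of $\sigma_i=h|g_i'|/\sqrt D$. Given $R$, Hoeffding's inequality shows that the bit differs from $\operatorname{sgn}\zeta_i$ with probability at most $e^{-\zeta_i^2/(2\sigma_i^2)}$.

The entropy in bits of a Bernoulli($a$) variable is at most $2\sqrt{a(1-a)}$. The entropy of this bit given $R$ is therefore at most
$$2\,\mathbb Ee^{-\zeta_i^2/(4\sigma_i^2)}\le2\sqrt\pi\,\mathbb E\sigma_i\le4h .$$
So $\varepsilon$ has entropy at least $D-4kh\ge D/2$ given $\mathcal D$. Subadditivity and the same Bernoulli bound give
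$$\sum_j\mathbb E\sqrt{\operatorname{Var}(\varepsilon_j\mid\mathcal D)}\ge D/2 .$$
By Cauchy–Schwarz, the sum in (9) is at least $D/4$. Thus (9) is at least $cd/k^2$. Since $\rho$ is a Lipschitz function of $\theta$ and $J\ge c$, we obtain $\mathcal R\ge cd/k$. □

## 4. Better Estimators When k Is Comparable To d Or Larger

### 4.1. Using The Inner Products Between Projections

By (6), for $i\ne j$ the conditional mean of $\langle g_i,g_j\rangle$ given $o_1,\dots,o_k$ is
$$\kappa_\theta(o_i,o_j)=m_\theta(o_i)^T\Sigma^{-1}m_\theta(o_j).$$
This gives a second estimating equation for $\theta$. Put $K(\theta)=\mathbb E_\theta\dot\kappa_\theta(o_1,o_2)^2$, which is smooth by Lemma 2.2.

We check that $K>0$. Zero lies in the support of $t$ and all quadrant probabilities are positive. By continuity, it suffices to show $\dot\kappa_\theta(o,o)\neq0$ at $o=(0,(1,1))$. Write $\rho=-\cos\psi$ with $0<\psi<\pi$. Integration over the positive quadrant gives
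$$P_\theta(o)=\frac{\psi}{2\pi},\qquad m_\theta(o)=\sqrt{\frac\pi2}\,\frac{1+\rho}{\psi}\,(1,1),\qquad \kappa_\theta(o,o)=\frac{2\pi\sin^2(\psi/2)}{\psi^2}.$$
The last expression has a strictly negative derivative in $\psi$, and $\dot\psi\ne0$. Hence $K\ge c$ on $\Theta$.

With $\tau$ and $A_\tau$ as in Algorithm 1, define
$$U_\tau=\frac{1}{k'(k'-1)K(\tau)}\sum_{\substack{i,j>\ell\\ i\ne j}}\dot\kappa_\tau(o_i,o_j)\big(\langle g_i,g_j\rangle-\kappa_\tau(o_i,o_j)\big)$$
and
$$\hat\theta_\lambda=\tau+(1-\lambda)A_\tau+\lambda U_\tau .$$

**Theorem 4.1.** *There is a constant $c_0\in(0,1)$ such that, with $\lambda=c_0k/(k+d)$, for all $k\ge k_0$ and all $u,v$ with $\theta\in\Theta$,*
$$kJ(\theta)\,\mathbb E(\hat\theta_\lambda-\theta)^2\le1-\lambda+Ck^{-1/3}.$$

*Proof.* Condition on $\tau$. We use the standard bound that a U-statistic of order two, with symmetric kernel $f$ and $k'$ samples, has variance at most $2\mathbb Ef^2/k'$.

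Let $\bar U$ be the conditional mean of $U_\tau$ given the $o_i$. It is a U-statistic with kernel $\dot\kappa_\tau(\kappa_\theta-\kappa_\tau)/K(\tau)$. Taylor expansion and Lemma 2.2 give
$$\mathbb EU_\tau=\mathbb E\bar U=\theta-\tau+O(\Delta^2),\qquad \operatorname{Var}\bar U\le C\Delta^2/k .$$
Since $A_\tau$ is a function of the $o_i$,
$$\operatorname{Cov}(A_\tau,U_\tau)=\operatorname{Cov}(A_\tau,\bar U)=O(\Delta/k).$$

Now split $U_\tau$ using (6). The part depending only on the $(t_i,\xi_i)$ has variance at most $C/k$. The variables $\langle g_i^\perp,g_j^\perp\rangle$ for $i<j$ are centered and uncorrelated, have variance $d-2$, and are independent of the $(t_i,\xi_i)$. Therefore $\operatorname{Var}U_\tau\le C(k+d)/k^2$.

Together with (4), this shows that $\hat\theta_\lambda$ has conditional bias $O(\Delta^2)$, and that for all $\lambda\in[0,1]$,
$$k'J(\theta)\operatorname{Var}\hat\theta_\lambda\le(1-\lambda)^2+C_1\lambda^2\,\frac{k+d}{k}+C\Delta .$$
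With $c_0=1/(1+C_1)$, the right side is at most $1-\lambda+C\Delta$. Average over $\tau$ using (5). □

### 4.2. Learning Further Extra Vectors From The Bits

Consistent reconstruction recovers a unit vector from its signs with error of order $p/k$, up to logarithms (Jacques et al., 2013). The triangle inequality then bounds the squared error of the angle by about $p^2/k^2$. Using the reconstructions as control variates makes the bound linear in the dimension and removes the bias.

**Algorithm 2.**

1. Put $\ell=\lfloor k/2\rfloor$. Let $\tilde x$ be the shortest vector $a\in\operatorname{span}(x_0)+\mathcal E^\perp$ with $b_{i1}\langle a,r_i\rangle\ge1$ for all $i\le\ell$. Define $\tilde y$ in the same way from $y_0$ and the $b_{i2}$.
2. For $i>\ell$, let $T_i$ indicate that the stored bits disagree. Let $\tilde T_i$ indicate that $\langle\tilde x,r_i\rangle$ and $\langle\tilde y,r_i\rangle$ have different signs.
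3. Return $\hat\theta=\angle(\tilde x,\tilde y)+\dfrac{\pi}{k-\ell}\displaystyle\sum_{i>\ell}(T_i-\tilde T_i)$.

Step 1 is one convex quadratic program per data vector. It is almost surely feasible, because a large multiple of $x$ satisfies the constraints.

**Theorem 4.2.** *For all unit vectors $x,y$ and all $k\ge2$, Algorithm 2 is unbiased and*
$$\operatorname{Var}\hat\theta\le 8\pi^2(d+1)/k^2 .$$

*Proof.* Given the first $\ell$ columns, the variables $\pi(T_i-\tilde T_i)$ are independent with mean $\theta-\angle(\tilde x,\tilde y)$. So $\hat\theta$ is conditionally unbiased, and
$$\operatorname{Var}\hat\theta\le\frac{\pi^2}{k-\ell}\,\mathbb P(T_{\ell+1}\ne\tilde T_{\ell+1}).$$

Consider the program for $x$ with $\ell+1$ constraints. By the Karush–Kuhn–Tucker conditions, its solution is a nonnegative combination of active constraint normals in a space of dimension at most $d+1$. By Carathéodory's theorem for cones, at most $d+1$ normals suffice. Deleting any other constraint leaves the solution unchanged, so the solution still satisfies the deleted constraint.

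By exchangeability, $\tilde x$ therefore predicts the wrong sign on $r_{\ell+1}$ with probability at most $(d+1)/(\ell+1)$. The same holds for $\tilde y$. A union bound and $(\ell+1)(k-\ell)\ge k^2/4$ finish the proof. □

*Proof of the upper bound in Theorem 2.1.* Theorem 4.2 gives $\mathcal R\le C_2d/k$. If $k\ge2C_2d$, this is at most $1/(1+k/(2C_2d))$. If $k<2C_2d$, the weight in Theorem 4.1 satisfies $ck/d\le\lambda\le1$. The claim then follows from $1-\lambda\le1/(1+\lambda)$. □

## 5. Limitations And Future Work

Theorem 2.1 gives the exact leading constant when $k=o(d)$. In the other regimes it gives the order of the risk, and we have not determined the constant. The constants $c,C,k_0$ may deteriorate as $\Theta$ approaches the degenerate angles where $|\rho|=1$, or as $\alpha\beta\to0$. Our results are theoretical, and performance at small $k$ remains to be measured.

As in (1), the stored angles are treated as exact. The lower bounds concern Gaussian SRP. They do not cover schemes that change the sketch, such as Super-Bit LSH (Ji et al., 2012) or hashing the residual $x-\Pi x$. Finding the optimal estimator for orthogonalized projections with stored angles is a natural next step.

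## 6. Conclusion

Stored angles turn each SRP bit into a comparison with a known threshold. Using these thresholds strictly improves the contingency table estimators whenever the extra vectors are not orthogonal to both data vectors, with no further storage per vector. The resulting variance $1/(kJ)$ is asymptotically the best possible exactly when $k=o(d)$. In general, the optimal mean squared error has order $1/(k+k^2/d)$.
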